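\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rex}{\textsc{ReX}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Qm}{Q^{\mathrm{mon}}}

\title{The Query Complexity of Causal Explanations\\
for Spatially Coherent Image Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal explanation of an image classification is a minimal set of pixels
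that preserves the label when the rest of the image is masked. The tool \rex{}
searches for small explanations by refining superpixels, on the premise that
important pixels lie close together. It makes $O(n)$ queries on an $n$-pixel
image and has no proved approximation ratio.

We determine what a geometric form of this premise makes possible. Call a
classifier $\tau$-coherent on a square image if every explanation fills at
least a $\tau$ fraction of its convex hull, and every mask showing such a hull
preserves the label. For fixed $0<\tau<1$ and $\varepsilon>0$, finding a
sufficient set within a factor $\alpha$ of the smallest takes $2^{\Theta(n)}$
label queries if $\alpha\le(1-\varepsilon)/\tau$, and
$\Theta(\sqrt n/\alpha+\log(n/\alpha))$ if
$(1+\varepsilon)/\tau\le\alpha\le n/2$. Masks made of at most $s$ axis-parallel
rectangles, the kind \rex{} uses to rank pixels, need at least
$2n/(3s\alpha)-1$ queries.

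For monotone coherent classifiers on images ($d=2$) and volumes ($d=3$) of side
$N$, we also find the dependence on $\tau$. If $\tau=N^{-t}$ and $\alpha=N^a$,
with $0<t<1$ and $t<a<d-1$, the complexity is $N^{d-1+o(1)}/(\tau^2\alpha)$.
The lower bound for volumes uses the Kakeya theorem of Wang and Zahl.
\end{abstract}

\section{Introduction}\label{sec:intro}

Image classifiers are often available only through their labels. One can still
find out what such a classifier relies on, by hiding parts of the image and
checking whether the label survives. Each check costs one call to the model, so
the number of calls is the natural measure of the cost of an explanation.

\citet{CKKS26} base this approach on actual causality. They define an
explanation as a minimal set of pixels sufficient for the label, and they
measure its quality by its size. Their tool \rex{} ranks the pixels by
recursively refining rectangular superpixels, and returns the shortest
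sufficient prefix of the ranking. With a fixed number of initial partitions it
makes $O(n)$ calls on an $n$-pixel image (their Lemma~5.2). Its outputs are
small in experiments, but no approximation ratio is proved. The case for
refinement is spatial: a pixel of high responsibility is not expected to be
surrounded by irrelevant ones (their Observation~5.1 and its discussion).

We turn this expectation into a promise about the classifier, and ask how far
the results of \citet{CKKS26} can then be improved.
\begin{description}
\item[RQ1] What spatial assumption allows a provable approximation of the
smallest explanation?
\item[RQ2] Under this assumption, how many queries does a given ratio cost?
\item[RQ3] Can superpixel masks attain that number?
\item[RQ4] How does the cost grow for more diffuse explanations, and for
volumetric images?
\end{description}

Our assumption is that each explanation fills at least a $\tau$ fraction of its
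convex hull, and that showing the whole hull always preserves the label. It
allows exponentially many explanations, which may overlap and be disconnected.
It does not require monotonicity.

For fixed $\tau<1$ there is a sharp threshold at ratio $1/\tau$. Every constant
ratio below it costs exponentially many queries, and every constant ratio above
it costs $\Theta(\sqrt n)$. Theorem~\ref{thm:main} gives the trade-off for
larger ratios as well, up to constant factors. Thus, under the assumption, the
linear bound improves quadratically, with a guarantee on size, and it improves
no further at any constant ratio. The optimal algorithm shows many
well-separated regions in a single mask. This is necessary: with
$O(\log n)$ rectangles per mask, a constant ratio costs $\Omega(n/\log n)$
queries (Theorem~\ref{thm:rect}).

The hardest explanations turn out to be long and thin. Our lower bounds show
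that a mask displaying many line segments must be dense in some large convex
region. The classifier can accept the mask because of that region, and the
answer then reveals nothing. For images and fixed $\tau$ we prove this with the
X-ray transform. For polynomially small $\tau$, and for volumes, we deduce it
from Kakeya estimates. Together with a second algorithm, this gives the exact
query exponent for monotone classifiers in the range stated in
Theorem~\ref{thm:exp}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background}
recalls the definitions. Section~\ref{sec:theory} states the assumption and the
results. Sections~\ref{sec:algorithm} and~\ref{sec:lower} give the algorithm
and the lower bounds for fixed $\tau$. The appendices prove a covering lemma
and Theorem~\ref{thm:exp}.

\section{Related Work}\label{sec:related}

Earlier work falls into two groups: explanation methods that use the geometry
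of the image, and query bounds for Boolean functions, which do not.

Besides \rex{}, the first group includes h-Shap \citep{TLS23}, which computes
Shapley values over a hierarchical partition and has guarantees under a
multiple-instance assumption. WaFR \citep{DLD26} refines a quadtree using
prediction scores, at a cost bounded in terms of the number of nodes expanded
per level. \citet{KE26} study information-theoretic limits on recovering
feature importances from masked queries. These results concern attribution
maps. They do not compare a sufficient set with the smallest one.

For a monotone classifier, an explanation is a minimal certificate of the
all-ones input. \citet{BKLT22} studied the query complexity of finding
certificates. \citet{GM22} find a minimal certificate with $O(\log n)$ queries
per element returned, and we use their procedure in Appendix~\ref{app:exp}. A
minimal certificate can be much larger than a smallest one. They also show that
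finding a smallest certificate, of size $k$, can take $\Omega(\binom nk)$
queries, by planting a set below a cardinality threshold. This is the closest
earlier lower bound. Our Lemma~\ref{lem:plant} uses the same planting argument
with a geometric threshold, and our work lies in bounding how many planted sets
one query can test. Related problems include learning a hidden hypergraph
\citep{AC06}, where all minimal sufficient sets must be found, and geometric
group testing \citep{BK20}, where the tests are restricted to geometric ranges.

Our geometric tools have known sources. Multiscale families of rotated
rectangles are used to detect objects in noise by \citet{ADH05}, and splitting
a grid into residue classes is the shifting technique of \citet{HM85}. The
smoothing property of the X-ray transform is classical \citep{Nat86}. The
Kakeya estimate is due to \citet{Cor77} in the plane and to \citet{WZ25} in
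space. We also take from the latter the device of passing to a convex set in
which tubes are densest. To our knowledge, the query complexity of
approximating a smallest explanation under a convexity assumption has not been
studied before.

\section{Background on Causal Explanations}\label{sec:background}

An image of dimension $d\in\{2,3\}$ and side $N$ consists of the $n=N^d$ closed
unit cubes that tile $[0,N]^d$. We call them pixels in both dimensions. A
\emph{mask} is a set $S$ of pixels, those left visible.

Fix a model, an input and a masking value. The depth-two causal model of
\citet{CKKS26} is then described by a Boolean function $f$, where $f(S)=1$ if
the masked input receives the original label. We refer to $f$ as the
classifier, and call $S$ \emph{sufficient} if $f(S)=1$. The whole image is
sufficient, and we assume that the empty mask is not. The classifier is
\emph{monotone} if supersets of sufficient sets are sufficient.

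\begin{definition}[\citealp{CKKS26}, Definition~4.1]
An \emph{explanation} is a sufficient set that has no sufficient proper subset.
\end{definition}

Every sufficient set contains an explanation. We write $\opt$ for the size of a
smallest explanation. The largest degree of sufficient responsibility of a
pixel, in the sense of \citet{CKKS26}, is $1/\opt$.

An \emph{$\alpha$-approximation}, for $\alpha\ge1$, is a sufficient set of at
most $\alpha\cdot\opt$ pixels. Like the output of \rex{}, it need not be
minimal. An algorithm with $Q$ queries is a distribution over decision trees of
depth at most $Q$, whose nodes ask for values $f(S)$ and whose leaves are
masks. Only queries are counted. Logarithms are to base $2$.

\section{Theoretical Foundations and Main Results}\label{sec:theory}

\begin{description}
\item[RQ1] What spatial assumption allows a provable approximation of the
smallest explanation?
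\end{description}

For a set $E$ of pixels, $\conv E$ is the convex hull of their union. For a
region $K\subseteq\R^d$, let $[K]$ be the set of pixels contained in $K$, so
that $|[K]|\le\vol K$. A nonempty set $E$ is \emph{$\tau$-solid} if
$|E|\ge\tau\vol(\conv E)$. The ratio $|E|/\vol(\conv E)$ is the standard shape
descriptor known as solidity.

\begin{definition}[Coherence]
A classifier is \emph{$\tau$-coherent} if every explanation $E$ satisfies the
following conditions.
\begin{description}
\item[\rm C1.] $E$ is $\tau$-solid.
\item[\rm C2.] Every mask that contains $[\conv E]$ is sufficient.
\end{description}
\end{definition}

Every monotone classifier satisfies C2. Observation~\ref{obs:needed} shows that
neither condition can be dropped.

Let $Q_d(n,\tau,\alpha)$ be the least number of queries with which an algorithm
finds an $\alpha$-approximation, with probability at least $2/3$, for every
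$\tau$-coherent classifier. Define $\Qm_d\le Q_d$ in the same way for monotone
$\tau$-coherent classifiers. All our upper bounds are deterministic.

\begin{description}
\item[RQ2] Under this assumption, how many queries does a given ratio cost?
\end{description}

\begin{theorem}\label{thm:main}
Fix $\tau,\varepsilon\in(0,1)$. As $n\to\infty$, both $Q_2(n,\tau,\alpha)$ and
$\Qm_2(n,\tau,\alpha)$ are
\begin{enumerate}
\item[(a)] $2^{\Theta(n)}$, if $1\le\alpha\le(1-\varepsilon)/\tau$;
\item[(b)] $\Theta\bigl(\sqrt n/\alpha+\log(n/\alpha)\bigr)$, if
$(1+\varepsilon)/\tau\le\alpha\le n/2$.
\end{enumerate}
The implied constants depend only on $\tau$ and $\varepsilon$.
\end{theorem}

\begin{description}
\item[RQ3] Can superpixel masks attain that number?
\end{description}

\begin{theorem}\label{thm:rect}
Let $d=2$. Suppose that each query of an algorithm is a union of at most $s$
axis-parallel rectangles of pixels, and that the algorithm finds an
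$\alpha$-approximation with probability at least $2/3$ for every monotone
$1$-coherent classifier. Then it makes at least $2n/(3s\alpha)-1$ queries. The
bound also holds for a method that ranks the pixels with such queries and is
then given the shortest sufficient prefix of its ranking for free.
\end{theorem}

\begin{description}
\item[RQ4] How does the cost grow for more diffuse explanations, and for
volumetric images?
\end{description}

\begin{theorem}\label{thm:exp}
Fix $d\in\{2,3\}$, $0<t<1$ and $t<a<d-1$. Let $\tau=N^{-t}$ and $\alpha=N^a$.
As $N\to\infty$,
\[
\Qm_d(N^d,\tau,\alpha)=\frac{N^{d-1+o(1)}}{\tau^2\alpha}.
\]
\end{theorem}

\section{The Tiling Algorithm}\label{sec:algorithm}

The algorithm has two ingredients. The first is a small family of tilings such
that every convex hull fits in a tile of comparable volume. The second is a way
to test a whole tiling with a number of queries that depends only on $\tau$.

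\subsection{Covering Convex Hulls by Tiles}

A \emph{box} is a rectangular parallelepiped centered at the origin, in any
orientation. Write a box as $B=A[-\frac12,\frac12]^d$, where $A$ has orthogonal
columns. The \emph{$B$-coordinates} of a point $x$ are $A^{-1}x$. The
\emph{$B$-tile} with index $z\in\Z^d$ is $A(z+[-1,1]^d)$. Tiles are overlapping
translates of $2B$, and every translate of $B$ lies in one of them. We discard
the tiles that contain no pixel.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0$ such that for $d\in\{2,3\}$ and
$1\le\beta\le n$ there is a family $\cB_\beta$ of boxes with the following
properties.
\begin{enumerate}
\item[(i)] For every nonempty set $E$ of pixels, $\conv E$ lies in a $B$-tile
of volume at most $C_0\beta\vol(\conv E)$, for some $B\in\cB_\beta$.
\item[(ii)] Each $B\in\cB_\beta$ has $O(n/\beta)$ tiles.
\item[(iii)] $|\cB_\beta|$ is $O(N/\beta+\log(2n/\beta))$ for $d=2$, and
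$O((N^2/\beta+1)\log n)$ for $d=3$.
\end{enumerate}
\end{lemma}

The proof rounds side lengths and orientations. It is given in
Appendix~\ref{app:cover}.

\subsection{Testing Many Tiles with One Query}

\begin{observation}\label{obs:section}
If a convex body $H\subseteq\R^d$ projects onto an interval of length $r$ on a
coordinate axis, then every section of $H$ perpendicular to that axis has
$(d-1)$-dimensional volume at most $d\vol(H)/r$.
\end{observation}

Indeed, $H$ contains the two cones over the section whose apexes project to the
ends of the interval, and their heights add up to $r$.

Let $M=\lceil4d/\tau\rceil+3$. Divide the $B$-tiles into $M^d$ \emph{classes}
according to their indices modulo $M$. Tiles in one class are disjoint.

\begin{lemma}\label{lem:or}
Let $f$ be $\tau$-coherent, and let $K_1,\dots,K_m$ be convex sets lying in
distinct $B$-tiles of one class. Then
\[
f([K_1]\cup\dots\cup[K_m])=\max_i f([K_i]).
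\]
\end{lemma}
\begin{proof}
If $[K_i]$ is sufficient, it contains an explanation $E$. By convexity it
contains $[\conv E]$, so the union is sufficient by C2.

Conversely, let $E$ be an explanation contained in the union, and let
$H=\conv E$. Suppose that $E$ meets two of the tiles. We work in
$B$-coordinates, which preserve ratios of volumes. The projection of $H$ on
some axis has length $r\ge M-2$. The projection of $E$ lies in
$M\Z+[-1,1]$, which meets an interval of length $r$ in measure at most
$2(r/M+1)$. By Observation~\ref{obs:section}, the fraction of $H$ filled by $E$
is at most
\[
\frac dr\cdot2\Bigl(\frac rM+1\Bigr)\le\frac{4d}{M-2}<\tau,
\]
contrary to C1. Hence $E\subseteq[K_i]$ for some $i$. Then
$[\conv E]\subseteq[K_i]$, and $[K_i]$ is sufficient by C2.
\end{proof}

\subsection{Extracting a Small Sufficient Set}

A \emph{batch} is a family of convex sets of equal volume, lying in distinct
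tiles of one class. We call its members \emph{candidates}. For any family
$\mathcal K$ of regions, write
$S(\mathcal K)=\bigcup_{K\in\mathcal K}[K]$.

\begin{algorithm}[ht]
\caption{$\mathit{tiling\_search}$}\label{alg:tiling}
\textbf{INPUT:} query access to $f$, a list of batches\\
\textbf{OUTPUT:} a set of pixels
\begin{algorithmic}[1]
\FOR{each batch $\mathcal K$, in order of increasing candidate volume}
  \IF{$f(S(\mathcal K))=1$}
    \WHILE{$|\mathcal K|>1$}
      \STATE split $\mathcal K$ into halves $\mathcal K_1$ and $\mathcal K_2$
      \STATE $\mathcal K\leftarrow\mathcal K_1$ if $f(S(\mathcal K_1))=1$,
             and $\mathcal K\leftarrow\mathcal K_2$ otherwise
    \ENDWHILE
    \RETURN $S(\mathcal K)$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:or}, if $f$ is $\tau$-coherent and $[K]$ is sufficient for
some candidate $K$, then Algorithm~\ref{alg:tiling} returns a sufficient set of
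at most $\vol K$ pixels.

\subsection{Illustrative Example}

Suppose that the label survives whenever a hidden pixel $p$ is visible, and
also whenever a full rectangle of more than $100$ pixels is visible. Every
large superpixel is then sufficient, wherever $p$ lies, so coarse partitions
say nothing about $p$. Now consider the four masks obtained by fixing the
parities of both pixel coordinates. None shows a rectangle of more than one
pixel, so only the mask containing $p$ is sufficient. Bisecting it finds $p$
with $O(\log n)$ queries. Algorithm~\ref{alg:tiling} does this at every scale,
aspect ratio and orientation.

\subsection{Correctness and Complexity}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For (a), query all $2^n$ masks. For (b), let $H$ be the convex hull of a
smallest explanation, so that $\vol H\le\opt/\tau$. By C2, it is enough to
supply a candidate $K\supseteq H$ with $\vol K\le\alpha\tau\vol H$.

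Suppose first that $\alpha\tau\ge C_0$. Set $\beta=\alpha\tau/C_0$, and take as
batches all classes of $B$-tiles with $B\in\cB_\beta$.
Lemma~\ref{lem:cover}(i) supplies $K$. By parts (ii) and (iii), the number of
queries is at most
\[
M^2|\cB_\beta|+O(\log(2n/\beta))=O_\tau\bigl(N/\alpha+\log(n/\alpha)\bigr).
\]

Suppose next that $1+\varepsilon\le\alpha\tau<C_0$. Divide $[-1,1]^2$ into
$q^2$ equal squares. A \emph{pattern} is the convex hull of a nonempty set of
these squares. For each $B\in\cB_1$, each class and each pattern, form a batch
by placing the pattern in every tile of the class.

In the $B$-coordinates of the tile given by Lemma~\ref{lem:cover}(i), the set
$H$ has area at least $4/C_0$ and perimeter at most $8$. The pattern generated
by the small squares that meet $H$ contains $H$ and lies within distance $3/q$
of it. Its area therefore exceeds that of $H$ by at most $24/q+9\pi/q^2$. We
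choose $q$, depending only on $\varepsilon$, so that this is at most
$4\varepsilon/C_0$. The pattern is then the required $K$. The number of queries
is at most $2^{q^2}M^2|\cB_1|+O(\log n)=O_{\tau,\varepsilon}(N)$, which is the
stated bound because $\alpha<C_0/\tau$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Setup}

We hide a small explanation among many large ones. Given $\tau$, $\alpha$ and a
number $k\ge1$, call a mask \emph{sparse} if it has no $\tau$-solid subset of
more than $\alpha k$ pixels. Every set of at least $\tau n$ pixels is
$\tau$-solid, so
\begin{equation}\label{eq:sparse}
|S|\le\max\{\tau n,\alpha k\}\qquad\text{for every sparse }S.
\end{equation}

\begin{lemma}\label{lem:plant}
Let $T$ be a random $\tau$-solid set of at most $k$ pixels. Define $f_T(S)=1$
if and only if $T\subseteq S$ or $S$ is not sparse. Then $f_T$ is monotone and
$\tau$-coherent.

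Consider an algorithm with $Q$ queries. Suppose that $\Pr[T\subseteq S]\le p$
for every sparse $S$ that it may query, and for every $S$ with
$|S|\le\alpha k$. Then it finds an $\alpha$-approximation for $f_T$ with
probability at most $(Q+1)p$.
\end{lemma}
\begin{proof}
Monotonicity is clear and gives C2. An explanation of $f_T$ is either $T$ or a
$\tau$-solid set of more than $\alpha k$ pixels, which gives C1.

Fix a decision tree, and follow the path on which exactly the sparse queries
are answered $0$. The run on $f_T$ leaves this path only if a sparse query on
it contains $T$, which has probability at most $Qp$. Since $\opt\le k$, the
mask at the end of the path can be correct only if it has at most $\alpha k$
pixels. It is then sparse, so it is sufficient only if it contains $T$. This
has probability at most $p$. Now average over the trees.
\end{proof}

In particular, if $\Pr[T\subseteq S]\le p$ for all sparse $S$, then
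$\Qm_d+1\ge2/(3p)$.

\subsection{Results}

\paragraph{Ratios below the threshold.}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $T$ be a uniformly random set of $k=\lceil\tau n\rceil$ pixels. It is
$\tau$-solid. By \eqref{eq:sparse}, a sparse mask $S$ has
$|S|\le\alpha k\le(1-\varepsilon/2)n$ for large $n$. Hence
$\Pr[T\subseteq S]\le(|S|/n)^k\le(1-\varepsilon/2)^{\tau n}$, and
Lemma~\ref{lem:plant} applies.
\end{proof}

\paragraph{Ratios above the threshold.}
Here we plant a thin strip. A mask that is full along a line, but not dense
near it, has high frequencies perpendicular to that line. Plancherel's theorem
limits the number of lines for which this can happen.

\begin{lemma}\label{lem:xray}
Let $0<\tau<1$, $\gamma=(1-\tau)/2$ and $\alpha\ge1$. Then
\[
\Qm_2(N^2,\tau,\alpha)+1\ge\frac{\tau\gamma^3}{144\pi}\cdot\frac N\alpha.
\]
\end{lemma}
\begin{proof}
Put $w=3/\gamma$, $k=wN$ and $h=\alpha w/\tau\ge w$. If $h>N/2$, the right-hand
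side is below $1$, so assume $h\le N/2$. Choose $(\sigma,b)$ uniformly from
$[0,\frac14]\times[\frac N4,\frac N2]$, a rectangle of area $N/16$. For
$0\le r\le N/2$, the strip
\[
\Sigma_r=\{(x,y):0\le x\le N,\ |y-\sigma x-b|\le r/2\}
\]
lies in the image and has area $rN$. Within one pixel, $y-\sigma x$ varies by
at most $5/4$. So for $r\ge3$ the pixels of $[\Sigma_r]$ cover $\Sigma_{r-3}$,
and they miss at most $3N$ of the area of $\Sigma_r$.

Let $T=[\Sigma_w]$. It has at most $k$ pixels and covers the segment
$\Sigma_0$. It is $\tau$-solid because $(w-3)/w=1-\gamma\ge\tau$.

Fix a sparse mask $S$, and let $g:\R^2\to\{0,1\}$ be the indicator of the union
of its pixels. For every $(\sigma,b)$ in our rectangle,
\begin{equation}\label{eq:density}
\frac1{hN}\int_{\Sigma_h}g\le1-\gamma.
\end{equation}
Otherwise $S\cap[\Sigma_h]$ would have more than
$(1-\gamma)hN-3N\ge\tau hN=\alpha k$ pixels. Its hull lies in $\Sigma_h$, so it
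would be $\tau$-solid, and $S$ would not be sparse.

For all $(x,y)$ and $(\sigma,b)$ in $\R^2$, define
\[
u(x,y)=g(x,y)-\frac1h\int_{-h/2}^{h/2}g(x,y+v)\,dv,
\qquad
F(\sigma,b)=\frac1N\int_\R u(x,\sigma x+b)\,dx.
\]
If $T\subseteq S$, then $g=1$ on $\Sigma_0$, and \eqref{eq:density} gives
$F(\sigma,b)\ge\gamma$.

The function $u$ is bounded and compactly supported. The Fourier transform of
$F(\sigma,\cdot)$ at $\xi$ is $\hat u(-\sigma\xi,\xi)/N$, and
\[
\hat u(\zeta,\xi)=\Bigl(1-\frac{\sin\pi h\xi}{\pi h\xi}\Bigr)\hat g(\zeta,\xi).
\]
Since $0\le1-\sin\theta/\theta\le\min\{2,|\theta|\}$, we have
$|\hat u|^2\le2\pi h|\xi|\,|\hat g|^2$. Plancherel's theorem and the
substitution $\zeta=-\sigma\xi$ give
\[
\iint F^2\,db\,d\sigma
=\frac1{N^2}\iint\frac{|\hat u(\zeta,\xi)|^2}{|\xi|}\,d\zeta\,d\xi
\le\frac{2\pi h\,|S|}{N^2}\le2\pi h.
\]
By Chebyshev's inequality,
\[
\Pr[T\subseteq S]\le\frac{16}N\cdot\frac{2\pi h}{\gamma^2}
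=\frac{96\pi\alpha}{\tau\gamma^3N},
\]
and Lemma~\ref{lem:plant} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Let $Q=\Qm_2(n,\tau,\alpha)$. Consider the $n$ classifiers that test whether
one given pixel is visible. They are monotone and $1$-coherent. A leaf of a
decision tree is correct for at most $\alpha$ of them, so $2^Q\alpha\ge2n/3$.
As $\alpha\le n/2$, this gives $Q\ge\frac25\log(n/\alpha)$, and in particular
$Q\ge1$. Lemma~\ref{lem:xray} then gives
$2Q\ge Q+1=\Omega_\tau(\sqrt n/\alpha)$.
\end{proof}

\paragraph{Superpixel masks.}
\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Take $\tau=k=1$, and let $T$ consist of one uniformly random pixel. Rectangles
are $1$-solid, so a sparse union of at most $s$ rectangles has at most
$s\alpha$ pixels. Lemma~\ref{lem:plant} with $p=s\alpha/n$ gives the first
claim.

These classifiers are monotone and have $\opt=1$. If the shortest sufficient
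prefix of a ranking is an $\alpha$-approximation, then so is the prefix of
length $\min\{\lfloor\alpha\rfloor,n\}$. The latter can be output without
further queries, so the same bound applies.
\end{proof}

\subsection{Discussion}

\paragraph{Consequences for refinement.}
In the ranking phase described by \citet[Sections~5.1 and~5.2]{CKKS26}, a mask
shows at most four rectangles from each level of the recursion. With recursion
depth at most $D$, Theorem~\ref{thm:rect} applies with $s=4D$, whatever the
pruning strategy and the distribution of partitions. For $D=O(\log n)$,
guaranteeing a constant ratio requires $\Omega(n/\log n)$ calls. On the same
classifiers Algorithm~\ref{alg:tiling} needs $O(\sqrt n)$. The answer to
\textbf{RQ3} is therefore negative for refinement of logarithmic depth.

\paragraph{The role of the assumption.}

\begin{observation}\label{obs:needed}
Let $d=2$, and fix $0<\tau<1$ and $\alpha\ge1$. If either C1 or C2 is dropped,
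finding an $\alpha$-approximation requires $2^{\Omega(n)}$ queries.
\end{observation}
\begin{proof}
Without C1, apply Lemma~\ref{lem:plant} with $1/n$ in place of $\tau$, and with
a uniformly random $T$ of size $k=\lfloor n/(2\alpha)\rfloor$. Sparse masks
have at most $n/2$ pixels, so we may take $p=2^{-k}$.

Without C2, fix a square of side $r=\lfloor N/\sqrt{2\alpha}\rfloor$, and let
$T$ be a uniformly random set of $\lceil\tau r^2\rceil$ of its pixels. Let $T$
and the whole image be the only sufficient sets. Then C1 holds, and $T$ is the
only $\alpha$-approximation. As in Lemma~\ref{lem:plant}, $Q$ queries find it
with probability at most $(Q+1)/\binom{r^2}{\lceil\tau r^2\rceil}$.
\end{proof}

We do not claim that trained networks are coherent for a constant $\tau$. Some
have scattered sufficient sets \citep{CJMG21}. Our upper bounds depend on the
promise, their constants are large, and they produce a sufficient set but no
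responsibility map. Our lower bounds apply to every larger class of
classifiers.

\section{Conclusions and Future Work}

For classifiers that are $\tau$-coherent with fixed $\tau<1$, we located the
threshold of efficient approximation at $1/\tau$ and determined the query
complexity above it up to constant factors. Masks built from a few rectangles
are almost quadratically worse than optimal at constant ratio. For monotone
classifiers with polynomially small $\tau$, Theorem~\ref{thm:exp} gives the
exact exponent in two and three dimensions.

Two cases that our results leave open are the critical ratio $\alpha=1/\tau$
and the trade-off for volumes at constant $\tau$. In the second case the loss
$N^{o(1)}$ in the Kakeya estimate is too large for our argument. It would also
be useful to measure how well separated tiles perform as masks for trained
networks.

\appendix

\section{The Family of Boxes}\label{app:cover}

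\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\lambda=\beta^{1/(d-1)}$ and $H=\conv E$.

\emph{Side lengths.} By John's ellipsoid theorem, $H$ lies in a translate of a
box of volume $O(\vol H)$. Shrink this box until every face touches $H$. Its
sides $u_1\le\dots\le u_d$ then lie in $[1,2N]$, because $H$ contains a pixel
and lies in the image.

If $u_d\ge\lambda$, replace each $u_i$ by $\max\{u_i,\lambda\}$. Otherwise
replace every side by $\max\{u_d,\beta^{1/d}\}$. In both cases the volume grows
by a factor of at most $\lambda^{d-1}=\beta$. Now round the sides up to powers
of two. The resulting vector $w$ satisfies
\begin{equation}\label{eq:sides}
\lambda\le w_1\le\dots\le w_d\le4N
\qquad\text{or}\qquad
\beta^{1/d}\le w_1=\dots=w_d\le4N.
\end{equation}
Put $D=\operatorname{diag}(w)$ and $B_w=D[-\frac12,\frac12]^d$. We have shown
that $H$ lies in a translate of $RB_w$ for some $R\in SO(d)$, and that
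$\vol B_w=O(\beta\vol H)$.

\emph{Orientations.} Fix a vector $w$ of powers of two satisfying
\eqref{eq:sides}, and let
\[
U=\{R\in SO(d):RB_w\subseteq2B_w\text{ and }R^{-1}B_w\subseteq2B_w\}.
\]
Let $X$ be skew-symmetric with $|X_{ij}|\le w_i/(2dw_j)$ for $i<j$. All entries
of $D^{-1}XD$ are at most $1/(2d)$ in absolute value. In the $\ell_\infty$
operator norm we thus have $\|D^{-1}e^{\pm X}D\|\le e^{1/2}<2$, so $e^X\in U$.
These matrices satisfy $\|X\|\le1/2$, and on that set the exponential map is
injective with Jacobian bounded below. Hence $U$ has Haar measure
$\Omega(\prod_{i<j}w_i/w_j)$.

Take a maximal family of disjoint sets $R_1U,\dots,R_mU$. Then
\[
m=O\Bigl(\prod_{i<j}w_j/w_i\Bigr)=O\bigl((w_d/w_1)^{d-1}\bigr)
\]
for $d\in\{2,3\}$. For every rotation $R$, the set $RU$ meets some $R_jU$. So
$R\in R_jUU^{-1}$ and $RB_w\subseteq4R_jB_w$. Let $\cB_\beta$ consist of the
boxes $4R_jB_w$, over all $w$ and $j$. Every translate of a box lies in one of
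its tiles, which proves (i).

\emph{Counting.} The image is covered by $O(n/\beta)$ cubes of side
$\beta^{1/d}$. All sides of $B\in\cB_\beta$ are at least $\beta^{1/d}$, so each
such cube meets $O(1)$ of the $B$-tiles. This proves (ii).

Vectors of the first kind in \eqref{eq:sides} contribute geometric sums over
$w_1$ and $w_d$. The total is $O((N/\lambda)^{d-1})=O(N^{d-1}/\beta)$,
multiplied for $d=3$ by $O(\log n)$ choices of $w_2$. There are
$O(\log(2n/\beta))$ vectors of the second kind, each contributing $O(1)$ boxes.
This proves (iii).
\end{proof}

\section{The Query Exponent for Images and Volumes}\label{app:exp}

Throughout this appendix, $d$, $t$, $a$, $\tau$ and $\alpha$ are as in
Theorem~\ref{thm:exp}, and $N$ is large.

\subsection{The Upper Bound}

Lemma~\ref{lem:or} uses $O(\tau^{-d})$ classes to confine each explanation to
one tile. If we allow it $O(\log n)$ tiles, then $O(1/\tau)$ classes are
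enough.

\begin{lemma}\label{lem:color}
There is $L=O(\log n)$ such that the tiles of any box $B$ can be colored with
$O(1/\tau)$ colors in the following way. If a $\tau$-solid set is covered by
the tiles of one color, then it meets fewer than $L$ tiles of that color.
\end{lemma}
\begin{proof}
Let $\cP$ be the set of all tiles of all boxes in $\cB_1$, so that
$|\cP|=n^{O(1)}$. For $P\in\cP$, let $J_P$ be the set of $B$-tiles that meet
$P$, and let $v_P$ be the largest volume of the intersection of $P$ with a
$B$-tile. We first prove the packing estimate
\begin{equation}\label{eq:packing}
|J_P|\,v_P\le36^d\vol P.
\end{equation}
Let $G=(P-P)\cap B$, and choose $x_K\in P\cap K$ for each $K\in J_P$. Then
\[
(P\cap K)-x_K\subseteq(P-P)\cap4B\subseteq4G,
\]
so $v_P\le4^d\vol G$. The sets $x_K+G$ lie in $P+(P-P)$, which has volume
$3^d\vol P$. Also $x_K+G\subseteq K+B$, and almost every point lies in at most
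$3^d$ of the sets $K+B$. Hence $|J_P|\vol G\le9^d\vol P$, and
\eqref{eq:packing} follows.

Put $C_1=36^dC_0$ and $m=\lceil6C_1/\tau\rceil$, and let
$L=1+\lceil\log(m|\cP|)\rceil=O(\log n)$. Color the $B$-tiles independently and
uniformly with $m$ colors. The number $Z_{P,c}$ of tiles of color $c$ in $J_P$
has mean at most $\tau|J_P|/(6C_1)$. We use the Chernoff bound
$\Pr[Z\ge r]\le2^{-r}$, valid for $r\ge6\,\mathbb E Z$. A union bound shows
that some coloring satisfies
\[
Z_{P,c}<\max\{L,\ \tau|J_P|/C_1\}\qquad\text{for all }P\text{ and }c.
\]

Let $E$ be $\tau$-solid and covered by the tiles of color $c$. By
Lemma~\ref{lem:cover}(i), it lies in some $P\in\cP$ with
$\vol P\le C_0|E|/\tau$. By \eqref{eq:packing},
\[
Z_{P,c}\,v_P\ge|E|\ge\tau\vol(P)/C_0\ge\tau|J_P|\,v_P/C_1.
\]
Thus $v_P>0$ and $Z_{P,c}\ge\tau|J_P|/C_1$, which forces $Z_{P,c}<L$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exp}]
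Set $\beta=\alpha\tau/(C_0L)$. It lies in $[1,n]$, since $t<a<d-1$. Go through
the boxes of $\cB_\beta$ in order of increasing volume. Query $S(\mathcal K)$
for each color class $\mathcal K$, and stop at the first positive answer. By
Lemma~\ref{lem:cover}(i), C1 and monotonicity, we stop at tiles of volume at
most $C_0\beta\,\opt/\tau=\alpha\,\opt/L$.

The map $\mathcal K'\mapsto f(S(\mathcal K'))$ is monotone on subfamilies of
$\mathcal K$. We find a minimal sufficient subfamily by the procedure of
\citet{GM22}. Keep a set of chosen tiles, initially empty, and a list of the
remaining ones. While the chosen tiles are not sufficient, find by binary
search the shortest prefix of the list that makes them sufficient. Choose the
last tile of this prefix and discard all later tiles. The result is minimal,
and each chosen tile costs $O(\log n)$ queries.

The resulting mask contains an explanation $E$, which is $\tau$-solid. By
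minimality every chosen tile meets $E$, so Lemma~\ref{lem:color} shows that
fewer than $L$ tiles are chosen. The mask therefore has at most
$\alpha\cdot\opt$ pixels. Since $\alpha\le N^{d-1}$, the number of queries is
\[
O\bigl(|\cB_\beta|/\tau+L\log n\bigr)
=O\Bigl(\frac{N^{d-1}\log^2n}{\tau^2\alpha}\Bigr).\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

A \emph{$\delta$-tube} is the $\delta$-neighborhood of a unit segment. Write
$v_\delta$ for its volume in $\R^3$. Two $\delta$-tubes are \emph{essentially
distinct} if their intersection has volume at most $v_\delta/2$.

\begin{theorem}[\citealp{WZ25}, Corollary~1.10]\label{thm:wz}
For every $\eta>0$ there is $\kappa$ such that the following holds for all
sufficiently small $\delta$. Let $\mathbb T$ be a set of essentially distinct
$\delta$-tubes in the unit ball of $\R^3$, such that every convex set $W$
contains at most $m\vol(W)/v_\delta$ of them. For each $U\in\mathbb T$, let
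$Y(U)\subseteq U$ have volume at least $\lambda v_\delta$. Then
\[
\vol\Bigl(\bigcup_{U\in\mathbb T}Y(U)\Bigr)
\ge\delta^\eta\lambda^\kappa m^{-1}|\mathbb T|\,v_\delta.
\]
\end{theorem}

We transfer this estimate to the grid. Let $\cL$ be the set of the $N^{2(d-1)}$
segments that join a pixel center with $x_1=\frac12$ to a pixel center with
$x_1=N-\frac12$. For $\ell\in\cL$ and $i=1,\dots,N$, choose a pixel containing
the point of $\ell$ with $x_1=i-\frac12$. Let $V(\ell)$ be the set of these $N$
pixels. For nonempty $\cM\subseteq\cL$, put
\[
W(\cM)=\conv\bigcup_{\ell\in\cM}V(\ell),
\qquad
\Delta(\cM)=\max_{\emptyset\ne\cM'\subseteq\cM}\frac{N|\cM'|}{\vol W(\cM')}.
\]

\begin{lemma}\label{lem:kakeya}
Let $\eta>0$, and let $N$ be sufficiently large in terms of $\eta$. If
$\cM\subseteq\cL$ is nonempty and $|S\cap V(\ell)|\ge N/2$ for all
$\ell\in\cM$, then
\[
|S|\ge N^{1-\eta}|\cM|/\Delta(\cM).
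\]
\end{lemma}
\begin{proof}
The case $d=2$ follows from the case $d=3$ by regarding the image as the layer
$0\le x_3\le1$ of a volume, which leaves $\Delta(\cM)$ unchanged. So let $d=3$.

Let $\varphi$ move the center of the image to the origin and scale by $1/(2N)$.
Set $\delta=1/N$, so that $3\delta^2\le v_\delta\le4\delta^2$. Let $U_\ell$ be
the $\delta$-tube with the same midpoint and direction as $\varphi(\ell)$. It
contains $\varphi(V(\ell))$, and it lies in the ball of radius
$\sqrt3/4+1/2+\delta<1$. The set $Y(U_\ell)=\varphi(S\cap V(\ell))$ has volume
at least $\delta^2/16\ge v_\delta/64$.

If $U_\ell$ and $U_{\ell'}$ are not essentially distinct, they meet at an angle
$O(\delta)$, so their axes stay within $O(\delta)$ of each other in the unit
ball. Both axes make an angle bounded away from zero with the planes
$x_1=\text{const}$. Hence the corresponding endpoints of $\ell$ and $\ell'$ are
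at distance $O(1)$. Each segment thus conflicts with $O(1)$ others, and we can
keep $\Omega(|\cM|)$ essentially distinct tubes.

If a convex set $W$ contains the tubes of a nonempty $\cM'\subseteq\cM$, then
it contains $\varphi(W(\cM'))$. Therefore
\[
\vol W\ge\frac{N|\cM'|}{8N^3\Delta(\cM)}
\ge\frac{|\cM'|\,v_\delta}{32\Delta(\cM)}.
\]
Apply Theorem~\ref{thm:wz} with exponent $\eta/2$, $\lambda=1/64$ and
$m=32\Delta(\cM)$. It gives
\[
\frac{|S|}{8N^3}=\Omega_\eta\Bigl(\frac{N^{-2-\eta/2}|\cM|}{\Delta(\cM)}\Bigr),
\]
and the lemma follows for large $N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
Let $k=\lceil9\tau N\rceil$. For large $N$ we have $k\le10\tau N\le N$. Choose
$\ell\in\cL$ uniformly, and let $T$ be a uniformly random $k$-element subset of
$V(\ell)$. The slopes of $\ell$ with respect to $x_1$ are at most $1$ in
absolute value. So every point of $V(\ell)$ is within $3/2$, in each
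coordinate, of the point with the same $x_1$ on the line through $\ell$. Hence
$\vol(\conv T)\le3^{d-1}N\le9N$, and $T$ is $\tau$-solid.

Fix $0<\eta<t$ and a sparse mask $S$. Let
\[
\cM=\{\ell\in\cL:|S\cap V(\ell)|\ge N/2\}.
\]
Then
\begin{equation}\label{eq:hit}
\Pr[T\subseteq S]\le|\cM|/N^{2(d-1)}+2^{-k}.
\end{equation}
We bound $|\cM|$, assuming that $\cM\ne\emptyset$, by using
Lemma~\ref{lem:kakeya} twice.

First we show that the segments of $\cM$ do not concentrate. Let $\cM'$ attain
the maximum $\Delta=\Delta(\cM)$, and let $W=W(\cM')$. Then
$\Delta(\cM')=\Delta=N|\cM'|/\vol W$. Lemma~\ref{lem:kakeya}, applied to $\cM'$
and $S\cap[W]$, gives
\[
|S\cap[W]|\ge N^{-\eta}\vol W\ge\tau\vol W.
\]
So $S\cap[W]$ is $\tau$-solid. As $S$ is sparse, this set has at most
$\alpha k$ pixels, and therefore $\vol W\le N^\eta\alpha k$.

By Observation~\ref{obs:section}, the sections of $W$ at $x_1=\frac12$ and
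$x_1=N-\frac12$ have volume at most $d\vol(W)/N$. Each endpoint of a segment of
$\cM'$ contributes its own unit $(d-1)$-cube to one of these sections. Hence
$|\cM'|\le(d\vol(W)/N)^2$, and
\[
\Delta\le d^2\vol(W)/N\le90N^\eta\alpha\tau.
\]

Second, \eqref{eq:sparse} and $\alpha\le N^{d-1}$ give $|S|\le10\tau N^d$.
Lemma~\ref{lem:kakeya}, applied to $\cM$ and $S$, now yields
\[
|\cM|\le N^{\eta-1}\Delta\,|S|\le900N^{2\eta}\tau^2\alpha N^{d-1}.
\]
Since $k\ge9N^{1-t}$, the term $2^{-k}$ in \eqref{eq:hit} is smaller than any
fixed power of $N$. Every sparse mask thus contains $T$ with probability
$O(N^{2\eta}\tau^2\alpha/N^{d-1})$. By Lemma~\ref{lem:plant},
\[
\Qm_d(N^d,\tau,\alpha)+1=\Omega\Bigl(\frac{N^{d-1-2\eta}}{\tau^2\alpha}\Bigr).
\]
As $\eta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
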